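\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\avg}{\int_{\mathbb{R}}dt\,\beta(t)\,}

\begin{document}

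\title{\textbf{Repeated recoverability in quantum information theory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a quantum channel decreases the relative entropy of two states by a small amount $\Delta$, a rotated Petz map restores one of the states exactly and the other approximately. This theorem of Wilde, and its later refinements, bound the error after one cycle of noise and recovery. We prove that, for every finite-dimensional channel and every $n$, the error after $n$ cycles is at most $n\Delta$, provided that the rotation parameter is drawn once, from a fixed distribution, and used in all cycles. The error can be measured by the averaged negative logarithm of the fidelity, by the averaged Keyl rate function, or by the measured relative entropy. The case $n=1$ gives the known remainder terms, and optimizing over $n$ can exceed all of them by an unbounded factor. We also prove a converse: for positive definite states, the optimized remainder term is equivalent to $\Delta$, up to a factor that is polynomial in the input dimension and the inverse smallest eigenvalue and is independent of the channel. No such converse holds for the one-cycle terms. Applications include a refinement of strong subadditivity and a recoverability remainder term for Spohn's inequality.
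\end{abstract}

\section{Introduction}

Many limitations on quantum information processing can be traced to a single inequality \cite{L75,U77}: for states $\rho,\sigma$ and a channel $\cN$, the relative entropy difference
\begin{equation}
\Delta\equiv\Delta(\rho,\sigma,\cN)\equiv D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))
\label{eq:delta}
\end{equation}
is non-negative. Petz showed that it vanishes exactly when the action of $\cN$ on both states can be undone \cite{P86,P88}.

Fawzi and Renner made this statement robust for the conditional mutual information \cite{FR15}. For general channels, Wilde \cite[Theorem~4]{W15} proved that
\begin{equation}
-\log\sup_{t\in\mathbb{R}}F\big(\rho,(\cR^{t}\circ\cN)(\rho)\big)\leq\Delta,
\label{eq:wilde}
\end{equation}
where $F$ is the fidelity and the rotated Petz maps $\cR^{t}$ all send $\cN(\sigma)$ to $\sigma$. Junge, Renner, Sutter, Wilde, and Winter replaced the optimization over $t$ by an average with respect to a fixed probability density $\beta$ \cite{JRSWW18}. Sutter, Berta, and Tomamichel, following \cite{BHOS15,STH16}, obtained the measured relative entropy as a remainder term for the averaged map \cite{SBT17}. Recently, Rubboli, Arqand, and Wilde replaced $-\log F$ by the larger Keyl rate function, in the case of conditional mutual information \cite{RAW26}. The relative entropy itself cannot be used \cite{FF18}. Yang has completed the measured bound to an identity \cite{Y26}, whose additional terms involve the relative modular evolution of the two states.

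These recovery bounds share a weakness: they can have the wrong order of magnitude. Let $\cN$ be a depolarizing channel of small strength $p$, acting on two fixed, distinct, full-rank qubit states. Then $\Delta$ is of order $p$. The recovered state, however, is within distance $O(p)$ of $\rho$, so each of the remainder terms above is $O(p^{2})$. The irreversibility of such a channel becomes fully visible only after it has acted many times.

In this paper we remove this weakness by repeating the cycle of noise and recovery. Our main result (Theorem~\ref{thm:main}) states that, in finite dimensions and for $\supp\rho\subseteq\supp\sigma$,
\begin{equation}
\Gamma\equiv\sup_{n\geq1}\left[-\frac{1}{n}\avg\log F\big(\rho,(\cR^{t}\circ\cN)^{n}(\rho)\big)\right]\leq\Delta,
\label{eq:gamma}
\end{equation}
with analogous bounds for the Keyl rate function and the measured relative entropy. Thus $\rho$ survives a number of cycles of order $1/\Delta$, whereas the one-cycle bounds and the triangle inequality guarantee only order $1/\sqrt{\Delta}$. The second half of the theorem shows that $\Gamma$ has the right order for every channel. If $\rho$ and $\sigma$ are density operators in dimension $d$ with all eigenvalues at least $\lambda>0$, then
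\begin{equation}
\Gamma\leq\Delta\leq10^{4}(d/\lambda)^{6}\,\Gamma .
\end{equation}

The closest precedent for \eqref{eq:gamma} is due to Gao, Junge, LaRacuente, and Li \cite{GJLL22}. For unital channels and $\sigma=I$, they iterate an ``entropy difference lemma'' to obtain $D(\rho\Vert(\cN^{\dag}\circ\cN)^{n}(\rho))\leq n\Delta$, and they extend their method to GNS-symmetric maps. The idea of bounding $\Delta$ by iteration comes from their work. Their induction carries the relative entropy from one cycle to the next, which is impossible for general channels by \cite{FF18}. We carry a holomorphic operator-valued function instead. For one cycle, this function is essentially the one used in \cite{FHSW22,FH22,Y26}, and the use of complex interpolation in this problem goes back to \cite{W15}. That paper also uses a common rotation parameter for a sequence of recovery maps with no noise between them \cite[Sections~4.3 and~5.7]{W15}.

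Section~\ref{sec:background} collects notation and the interpolation theorem that we need. Section~\ref{sec:main} states and proves Theorem~\ref{thm:main}, and Section~\ref{sec:optimal} examines its optimality. Applications appear in Section~\ref{sec:apps} and open questions in Section~\ref{sec:discussion}. Two appendices contain estimates used for the upper bound.

\section{Background}
\label{sec:background}

All Hilbert spaces are finite dimensional, and logarithms are natural. A channel is a completely positive trace-preserving map, and $\cN^{\dag}$ is its adjoint for the inner product $\langle X,Y\rangle\equiv\Tr\{X^{\dag}Y\}$. We write $\Vert\cdot\Vert_{p}$ for the Schatten norms. Powers and logarithms of a positive semi-definite operator $A$ are taken on its support, so that $A^{0}=\Pi_{A}$ is the support projection. We use the following standard facts.
\begin{itemize}
\item (Schwarz inequality.) $\cN^{\dag}(W)^{\dag}\cN^{\dag}(W)\leq\cN^{\dag}(W^{\dag}W)$ for every channel $\cN$ and operator $W$.
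\item (Schur complement.) For $A,B\geq0$, the block operator $\left(\begin{smallmatrix}A&X\\X^{\dag}&B\end{smallmatrix}\right)$ is positive semi-definite if and only if $X=X\Pi_{B}$ and $XB^{-1}X^{\dag}\leq A$.
\end{itemize}

Let $\rho$ be a density operator and $\tau\geq0$. The relative entropy $D(\rho\Vert\tau)$ equals $\Tr\{\rho(\log\rho-\log\tau)\}$ if $\supp\rho\subseteq\supp\tau$, and $+\infty$ otherwise. The fidelity is $F(\rho,\tau)\equiv\Vert\rho^{1/2}\tau^{1/2}\Vert_{1}^{2}$. The measured relative entropy is the supremum of the classical relative entropy over all measurements, and it satisfies \cite{BFT17}
\begin{equation}
D_{M}(\rho\Vert\tau)=\sup_{\omega>0}\big[\Tr\{\rho\log\omega\}-\log\Tr\{\omega\tau\}\big].
\label{eq:measured}
\end{equation}
To define Keyl's rate function \cite{K06,RAW26}, let $p_{1}\geq\cdots\geq p_{r}>0$ be the non-zero eigenvalues of $\rho$, set $p_{r+1}\equiv0$, and let $[A]_{k}$ be the leading $k\times k$ block of $A$ in a correspondingly ordered eigenbasis. Then
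\begin{equation}
D^{\star}(\rho\Vert\tau)\equiv\sum_{k\,:\,p_{k}>p_{k+1}}(p_{k}-p_{k+1})\log\frac{\det[\rho]_{k}}{\det[\tau]_{k}} .
\end{equation}
Both $D_{M}$ and $D^{\star}$ lie between $-\log F$ and $D$, and neither dominates the other \cite{BFT17,RAW26}.

Our analytic tool is Hirschman's refinement of the three-line theorem \cite{H52}, first applied to recoverability in \cite{JRSWW18}. We state it for the strip $\mathbb{S}\equiv\{z\in\mathbb{C}:0\leq\re z\leq1/2\}$.

\begin{theorem}[Hirschman]
\label{thm:hirschman}
Let $f:\mathbb{S}\to\mathbb{C}$ be bounded, continuous, and holomorphic in the interior. For $0<x<1/2$,
\begin{equation}
\log|f(x)|\leq\int_{\mathbb{R}}dt\left[\frac{\sin(2\pi x)\,\log|f(it)|}{\cosh2\pi t-\cos2\pi x}+\frac{\sin(2\pi x)\,\log|f(\frac12+it)|}{\cosh2\pi t+\cos2\pi x}\right].
\end{equation}
The two kernels have total masses $1-2x$ and $2x$, respectively.
\end{theorem}

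The probability density in \eqref{eq:gamma} is
\begin{equation}
\beta(t)\equiv\frac{\pi}{2\cosh^{2}\pi t}.
\end{equation}
It is the density of \cite{JRSWW18}, rescaled to match the rotation parameter of \cite{W15}.

\begin{corollary}
\label{cor:boundary}
Let $f_{1},\ldots,f_{m}$ be entire functions, bounded on $\mathbb{S}$, with $f_{k}(0)=1$. Let $w_{k}>0$ and $u\equiv\sum_{k}w_{k}\log|f_{k}|^{2}$. If $u(it)\leq0$ for all $t\in\mathbb{R}$, then
\begin{equation}
\sum_{k}w_{k}\re f_{k}'(0)\leq\avg u(\tfrac12+it).
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hirschman} to each $f_{k}$, sum with the weights $2w_{k}$, and drop the contribution of the imaginary axis. This gives $u(x)/2x\leq\int dt\,\beta_{x}(t)\,u(\frac12+it)$, where $\beta_{x}$ is the second kernel divided by $2x$. As $x\searrow0$, the left side tends to $\sum_{k}w_{k}\re f_{k}'(0)$, and the probability densities $\beta_{x}$ tend pointwise to $\beta$. Now apply Fatou's lemma to $\beta_{x}(t)[C-u(\frac12+it)]$, where $C$ is an upper bound for $u$ on $\mathbb{S}$.
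\end{proof}

\section{Bounds for a relative entropy difference from repeated recovery}
\label{sec:main}

The lower bounds hold in the same generality as \eqref{eq:wilde}.

\begin{definition}
\label{def:general}
Let $\cN:L(\mathcal{H}_{S})\to L(\mathcal{H}_{B})$ be a channel. On $\mathcal{H}_{S}$, let $\sigma$ be a positive semi-definite operator and $\rho$ a density operator with $\supp\rho\subseteq\supp\sigma$. We abbreviate $\hat\rho\equiv\cN(\rho)$ and $\hat\sigma\equiv\cN(\sigma)$.
\end{definition}

For $t\in\mathbb{R}$, the rotated Petz map of \cite{W15} and the associated \emph{cycle} are
\begin{equation}
\cR^{t}(Y)\equiv\sigma^{\frac12+it}\,\cN^{\dag}\big(\hat\sigma^{-\frac12-it}\,Y\,\hat\sigma^{-\frac12+it}\big)\,\sigma^{\frac12-it},
\qquad
\cT_{t}\equiv\cR^{t}\circ\cN .
\end{equation}
The map $\cR^{t}$ is completely positive, preserves the trace of operators supported on $\supp\hat\sigma$, and sends $\hat\sigma$ to $\sigma$. Hence $\cT_{t}$ restricts to a channel on $\supp\sigma$ that fixes $\sigma$. It does not depend on $\rho$.

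For the upper bound we restrict the states, but not the channel.

\begin{definition}
\label{def:faithful}
Let $\cN$ be as in Definition~\ref{def:general}, let $d\equiv\dim\mathcal{H}_{S}$, and let $\rho$ and $\sigma$ be density operators with $\rho\geq\lambda I$ and $\sigma\geq\lambda I$, where $\lambda>0$.
\end{definition}

With $\Delta$ and $\Gamma$ as in \eqref{eq:delta} and \eqref{eq:gamma}, our main result reads as follows.

\begin{theorem}
\label{thm:main}
For $\rho$, $\sigma$, and $\cN$ as in Definition~\ref{def:general} and every integer $n\geq1$,
\begin{align}
-\avg\log F\big(\rho,\cT_{t}^{n}(\rho)\big)&\leq n\Delta,\label{eq:main-F}\\
\avg D^{\star}\big(\rho\,\big\Vert\,\cT_{t}^{n}(\rho)\big)&\leq n\Delta,\label{eq:main-K}\\
D_{M}\Big(\rho\,\Big\Vert\avg\cT_{t}^{n}(\rho)\Big)&\leq n\Delta.\label{eq:main-M}
\end{align}
In particular, $\Gamma\leq\Delta$. For $\rho$, $\sigma$, and $\cN$ as in Definition~\ref{def:faithful}, we also have
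\begin{equation}
\Delta\leq10^{4}(d/\lambda)^{6}\,\Gamma .
\label{eq:main-upper}
\end{equation}
\end{theorem}

\subsection{Proof of the lower bounds}

The following object is what we carry from one cycle to the next.

\begin{definition}
\label{def:interpolant}
Let $\rho$ be a density operator, let $(\tau_{t})_{t\in\mathbb{R}}$ be a bounded continuous family of positive semi-definite operators, and let $c\in\mathbb{R}$. An \emph{interpolant of cost $c$} for $(\rho,\tau_{t})$ is an entire operator-valued function $G$, bounded on $\mathbb{S}$, with the following properties, in which $\Theta(z)\equiv G(z)\rho^{-1}G(z)^{\dag}$:
\begin{enumerate}
\item[(i)] $G(z)=G(z)\Pi_{\rho}$ for all $z$, $\;G(0)=\rho$, and $\Tr\{G'(0)\}=-c$;
\item[(ii)] $\Tr\{\Theta(it)\}\leq1$ for all $t\in\mathbb{R}$;
\item[(iii)] $\Theta(\frac12+it)\leq\tau_{t}$ for all $t\in\mathbb{R}$.
\end{enumerate}
\end{definition}

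Noise leaves the cost unchanged, and recovery increases it by exactly $\Delta$.

\begin{lemma}
\label{lem:steps}
Let $\rho$, $\sigma$, and $\cN$ be as in Definition~\ref{def:general}.
\begin{enumerate}
\item[(a)] If $(\rho,\tau_{t})$ has an interpolant of cost $c$, then so does $(\hat\rho,\cN(\tau_{t}))$.
\item[(b)] If $(\hat\rho,\tau_{t})$ has an interpolant of cost $c$, then $(\rho,\cR^{t}(\tau_{t}))$ has one of cost $c+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, $G$ and $\Theta$ refer to the given interpolant.

(a) The block operator $\left(\begin{smallmatrix}\Theta&G\\G^{\dag}&\rho\end{smallmatrix}\right)$ is positive semi-definite at every $z$, and it remains so when $\cN$ is applied to each block. Therefore
\[
\cN(G)=\cN(G)\Pi_{\hat\rho},\qquad\cN(G)\,\hat\rho^{-1}\,\cN(G)^{\dag}\leq\cN(\Theta).
\]
Since $\cN$ preserves traces and order, $\cN(G(z))$ has properties (i)--(iii).

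(b) Define
\begin{equation}
W(z)\equiv\hat\sigma^{-z}\,G(z)\,\hat\rho^{\,z-1},\qquad
\widetilde{G}(z)\equiv\sigma^{z}\,\cN^{\dag}(W(z))\,\rho^{1-z}.
\end{equation}
The function $\widetilde{G}$ is entire and bounded on $\mathbb{S}$, and $\widetilde{G}=\widetilde{G}\Pi_{\rho}$. With $x=\re z$,
\begin{equation}
\widetilde{\Theta}(z)\equiv\widetilde{G}(z)\rho^{-1}\widetilde{G}(z)^{\dag}
=\sigma^{z}\,\cN^{\dag}(W)\,\rho^{1-2x}\,\cN^{\dag}(W)^{\dag}\,\sigma^{\bar z}.
\end{equation}
We use the Schwarz inequality on both boundary lines, with the factors in opposite orders. For $z=\frac12+it$, we have $\rho^{0}\leq I$ and $WW^{\dag}=\hat\sigma^{-z}\Theta(z)\hat\sigma^{-\bar z}$, so that
\[
\widetilde{\Theta}(z)\leq\sigma^{z}\,\cN^{\dag}(WW^{\dag})\,\sigma^{\bar z}=\cR^{t}(\Theta(z))\leq\cR^{t}(\tau_{t}).
\]
For $z=it$, the operators $\sigma^{z}$ and $\hat\sigma^{-z}$ are partial isometries, and $W\hat\rho W^{\dag}=\hat\sigma^{-it}\Theta(it)\hat\sigma^{it}$. Hence
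\[
\Tr\{\widetilde{\Theta}(it)\}\leq\Tr\{\rho\,\cN^{\dag}(W)^{\dag}\cN^{\dag}(W)\}\leq\Tr\{\hat\rho\,W^{\dag}W\}\leq\Tr\{\Theta(it)\}\leq1 .
\]
This establishes (ii) and (iii).

It remains to examine $z=0$. Since $\supp\hat\rho\subseteq\supp\hat\sigma$, we have $W(0)=\Pi_{\hat\rho}$. The operator $\cN^{\dag}(\Pi_{\hat\rho})$ lies between $0$ and $I$ and has expectation one in the state $\rho$, so $\cN^{\dag}(\Pi_{\hat\rho})\rho=\rho$. Consequently $\widetilde{G}(0)=\rho$, and the product rule gives
\begin{align*}
\Tr\{\widetilde{G}'(0)\}&=\Tr\{\rho\log\sigma\}-\Tr\{\rho\log\rho\}+\Tr\{\hat\rho\,W'(0)\},\\
W'(0)&=-(\log\hat\sigma)\Pi_{\hat\rho}+\Pi_{\hat\sigma}G'(0)\hat\rho^{-1}+\log\hat\rho .
\end{align*}
Using $G'(0)\Pi_{\hat\rho}=G'(0)$, we find $\Tr\{\hat\rho\,W'(0)\}=D(\hat\rho\Vert\hat\sigma)-c$. Thus $\Tr\{\widetilde{G}'(0)\}=-(c+\Delta)$.
\end{proof}

The cost of an interpolant bounds each of our three error measures.

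\begin{lemma}
\label{lem:readout}
Suppose that $(\rho,\tau_{t})$ has an interpolant of cost $c$. Then
\begin{equation}
-\avg\log F(\rho,\tau_{t})\leq c,\qquad
\avg D^{\star}(\rho\Vert\tau_{t})\leq c,\qquad
D_{M}\Big(\rho\,\Big\Vert\avg\tau_{t}\Big)\leq c .
\label{eq:readout}
\end{equation}
If $\tau_{t}=\tau$ is independent of $t$, then moreover $D(\rho\Vert\tau)\leq c$.
\end{lemma}

\begin{proof}
Writing $G=(G\rho^{-1/2})\rho^{1/2}$ and using the Cauchy--Schwarz inequality, we have
\begin{equation}
|\Tr\{A\,G(z)\}|^{2}\leq\Tr\{A\,\Theta(z)A^{\dag}\}\quad\text{for every operator }A.
\label{eq:CS}
\end{equation}

\emph{Fidelity.} Take $f\equiv\Tr\{G\}$. Then $f(0)=1$ and $f'(0)=-c$, and $|f(it)|\leq1$ by \eqref{eq:CS} and (ii). By (iii), $G(\frac12+it)\rho^{-1/2}=\tau_{t}^{1/2}C_{t}$ for some contraction $C_{t}$, so $|f(\frac12+it)|^{2}\leq F(\rho,\tau_{t})$. Corollary~\ref{cor:boundary} gives the first bound.

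\emph{Keyl's rate function.} Let $P_{k}$ project onto the first $k$ eigenvectors of $\rho$, and set $w_{k}\equiv p_{k}-p_{k+1}$, retaining only those $k\leq r$ with $w_{k}>0$. Then $\sum_{k}w_{k}P_{k}=\rho$ and $\sum_{k}w_{k}k=1$. Put $Y\equiv G\rho^{-1}$ and $f_{k}\equiv\det[Y]_{k}$. We have $\Theta=Y\rho Y^{\dag}$, $f_{k}(0)=1$, and
\[
\sum_{k}w_{k}f_{k}'(0)=\Tr\{\rho\,Y'(0)\}=-c .
\]
On the imaginary axis, the inequality $\log\det A\leq\Tr\{A\}-k$ for $k\times k$ matrices $A\geq0$ gives
\[
\sum_{k}w_{k}\log|f_{k}|^{2}\leq\sum_{k}w_{k}\big(\Tr\{P_{k}Y^{\dag}Y\}-k\big)=\Tr\{\Theta\}-1\leq0 .
\]
At $z=\frac12+it$, we have $[Y]_{k}[\rho]_{k}[Y]_{k}^{\dag}\leq[\Theta]_{k}\leq[\tau_{t}]_{k}$, because $P_{k}\rho P_{k}\leq\rho$. Taking determinants, $\sum_{k}w_{k}\log|f_{k}|^{2}\leq-D^{\star}(\rho\Vert\tau_{t})$ there. Corollary~\ref{cor:boundary} gives the second bound.

\emph{Measured relative entropy.} For positive definite $\omega$ and $\zeta$, take $f(z)\equiv\Tr\{\omega^{z}\zeta^{-z}G(z)\}$. Again $|f(it)|\leq1$. Corollary~\ref{cor:boundary}, together with \eqref{eq:CS} and (iii), yields
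\begin{equation}
\Tr\{\rho(\log\omega-\log\zeta)\}-c\leq\avg\log\Tr\big\{\omega\,\zeta^{-\frac12-it}\tau_{t}\,\zeta^{-\frac12+it}\big\}.
\label{eq:two-tests}
\end{equation}
The third bound follows from the choice $\zeta=I$, the concavity of the logarithm, and \eqref{eq:measured}.

Finally, if $\tau_{t}=\tau$, choose $\omega=\rho+\varepsilon I$ and $\zeta=\tau+\varepsilon I$. The right side of \eqref{eq:two-tests} is then at most $\log\Tr\{\omega\}$, and we let $\varepsilon\searrow0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main-F}--\eqref{eq:main-M}]
The constant function $G(z)=\rho$ is an interpolant of cost zero for the constant family $\tau_{t}=\rho$. Applying parts (a) and (b) of Lemma~\ref{lem:steps} alternately, $n$ times each, produces an interpolant of cost $n\Delta$ for $(\rho,\cT_{t}^{n}(\rho))$. Lemma~\ref{lem:readout} completes the proof.
\end{proof}

\subsection{Proof of the upper bound}
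\label{sec:upper}

Let $\rho$, $\sigma$, and $\cN$ be as in Definition~\ref{def:faithful}. If $d=1$ then $\Delta=0$, so assume $d\geq2$, which forces $\lambda\leq1/2$. Replacing $\mathcal{H}_{B}$ by the support of $\cN(I)$ changes neither $\Delta$ nor $\cT_{t}$. We may therefore assume that $\cN$ maps positive definite operators to positive definite operators.

We compare both $\Delta$ and $\Gamma$ with a quadratic quantity. Set
\begin{equation}
\langle X,Y\rangle_{\sigma}\equiv\Tr\{X^{\dag}\sigma^{-1/2}Y\sigma^{-1/2}\},\qquad
q(X)\equiv\Vert X\Vert_{\sigma}^{2}-\Vert\cN(X)\Vert_{\hat\sigma}^{2},\qquad
\cK_{t}\equiv\id-\cT_{t}.
\end{equation}
For these inner products the Petz map $\cR^{0}$ is the adjoint of $\cN$ (see, e.g., \cite{CS22}), so $\cK_{0}$ is self-adjoint and $q(X)=\langle X,\cK_{0}(X)\rangle_{\sigma}$.

We use the resolvent approach to monotonicity \cite{LR99,CV20}. For positive definite $a,b$, define
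\begin{equation}
\cJ_{a,b}(X)\equiv aX+Xb,\qquad
\cD_{a,b}\equiv\cJ_{a,b}^{-1}-\cN^{\dag}\circ\cJ_{\cN(a),\cN(b)}^{-1}\circ\cN .
\end{equation}
Let $U$ be an isometric extension of $\cN$ with environment $E$. If $Z=\cJ_{a,b}(X)$, then
\begin{equation}
\langle Z,\cD_{a,b}(Z)\rangle=\min_{Y}\Big[\big\Vert a^{1/2}\big(XU^{\dag}-U^{\dag}(Y\otimes I_{E})\big)\big\Vert_{2}^{2}+\big\Vert\big(UX-(Y\otimes I_{E})U\big)b^{1/2}\big\Vert_{2}^{2}\Big].
\label{eq:variational}
\end{equation}
Indeed, the bracket expands to $\langle X,Z\rangle-2\re\langle\cN(Z),Y\rangle+\langle Y,\cJ_{\cN(a),\cN(b)}(Y)\rangle$, and one completes the square in $Y$. In particular, $\cD_{a,b}$ is positive semi-definite for $\langle\cdot,\cdot\rangle$. Working in eigenbases of $a$ and $b$, one also verifies that
\begin{equation}
\int_{0}^{\infty}ds\,s^{-z}\,\cJ_{a,sb}^{-1}(X)=\frac{\pi}{\sin\pi z}\,a^{-z}Xb^{z-1},\qquad0<\re z<1 .
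\label{eq:mellin}
\end{equation}
The case $z=1/2$ gives
\begin{equation}
q(X)=\frac{1}{\pi}\int_{0}^{\infty}ds\,s^{-1/2}\langle X,\cD_{\sigma,s\sigma}(X)\rangle\geq0 .
\label{eq:q-integral}
\end{equation}

The map $\cK_{t}$ need not be self-adjoint when $t\neq0$, but it is still controlled by $q$.

\begin{lemma}
\label{lem:sector}
For all operators $X,Y$ and all $t\in\mathbb{R}$,
\begin{equation}
\re\langle X,\cK_{t}(X)\rangle_{\sigma}\geq\tfrac12q(X),\qquad
|\langle X,\cK_{t}(Y)\rangle_{\sigma}|\leq e^{\pi|t|}\cosh(\pi t)\sqrt{q(X)q(Y)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde{X}\equiv\sigma^{-it}X\sigma^{it}$, which has the same norm $\Vert\cdot\Vert_{\sigma}$ as $X$. By the definition of $\cT_{t}$,
\[
\langle X,\cT_{t}(X)\rangle_{\sigma}=\big\langle\cN(\widetilde{X}),\hat\sigma^{-it}\cN(X)\hat\sigma^{it}\big\rangle_{\hat\sigma}.
\]
The modulus of this number is at most $\frac12\Vert\cN(\widetilde{X})\Vert_{\hat\sigma}^{2}+\frac12\Vert\cN(X)\Vert_{\hat\sigma}^{2}$. Hence
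\begin{equation}
\re\langle X,\cK_{t}(X)\rangle_{\sigma}\geq\tfrac12q(X)+\tfrac12q(\widetilde{X}),
\label{eq:sector-1}
\end{equation}
which implies the first claim. Next, \eqref{eq:mellin} at $z=\frac12+it$ gives
\[
\langle X,\cK_{t}(Y)\rangle_{\sigma}=\frac{\cosh\pi t}{\pi}\int_{0}^{\infty}ds\,s^{-\frac12-it}\langle\widetilde{X},\cD_{\sigma,s\sigma}(Y)\rangle .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:q-integral},
\begin{equation}
|\langle X,\cK_{t}(Y)\rangle_{\sigma}|\leq\cosh(\pi t)\sqrt{q(\widetilde{X})q(Y)} .
\label{eq:sector-2}
\end{equation}
Put $\xi\equiv q(\widetilde{X})^{1/2}$ and $\eta\equiv q(X)^{1/2}$. Comparing \eqref{eq:sector-1} with \eqref{eq:sector-2} for $Y=X$ shows that $\xi^{2}+\eta^{2}\leq2\xi\eta\cosh\pi t$, and so $\xi\leq e^{\pi|t|}\eta$. Substituting this in \eqref{eq:sector-2} proves the second claim.
\end{proof}

We now show that $q(\rho)$ is detected by some number of cycles. The argument is a finite-dimensional version of the usual resolvent decomposition for sectorial forms. The time scales are taken from the spectrum of $\cK_{0}$, so that they are the same for all $t$.

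\begin{proposition}
\label{prop:q-Gamma}
Under the assumptions of Definition~\ref{def:faithful}, $\;q(\rho)\leq576\,d^{4}\lambda^{-1}\,\Gamma$.
\end{proposition}

\begin{proof}
We may assume that $\cK_{0}\neq0$. Let $\mu_{1}>\cdots>\mu_{l}$ be its distinct positive eigenvalues, so that $l\leq d^{2}$, and set $\mu_{l+1}\equiv0$. Fix $t$ with $|t|\leq t_{0}\equiv(\log3)/2\pi$. Then $e^{\pi|t|}\cosh\pi t\leq2$, and the interval $[-t_{0},t_{0}]$ has $\beta$-measure $\tanh\pi t_{0}=1/2$.

Given an operator $W$ and $j\leq l$, decompose $W=W_{-}+W_{+}$, where $W_{-}$ collects the eigenspaces of $\cK_{0}$ with eigenvalue at most $\mu_{j+1}$, and $W_{+}$ those with eigenvalue at least $\mu_{j}$. Then $q(W_{-})\leq\mu_{j+1}\Vert W\Vert_{\sigma}^{2}$ and $\Vert W_{+}\Vert_{\sigma}^{2}\leq q(W)/\mu_{j}$. Lemma~\ref{lem:sector} gives
\[
\tfrac12q(W)\leq2\sqrt{q(W_{-})q(W)}+\Vert W_{+}\Vert_{\sigma}\Vert\cK_{t}(W)\Vert_{\sigma},
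\]
and therefore
\begin{equation}
\sqrt{q(W)}\leq4\mu_{j+1}^{1/2}\Vert W\Vert_{\sigma}+2\mu_{j}^{-1/2}\Vert\cK_{t}(W)\Vert_{\sigma}.
\label{eq:split}
\end{equation}

For $j\leq l$, define
\begin{equation}
A_{j}\equiv\mu_{j}(\mu_{j}+\cK_{t})^{-1}(\rho)=\sum_{n\geq0}\frac{\mu_{j}}{(1+\mu_{j})^{n+1}}\cT_{t}^{n}(\rho),\qquad
B_{j}\equiv\rho-A_{j},\qquad
e_{j}\equiv\mu_{j}^{1/2}\Vert B_{j}\Vert_{\sigma}.
\label{eq:geometric}
\end{equation}
Note that $\cK_{t}(A_{j})=\mu_{j}B_{j}$. For $j<l$, apply \eqref{eq:split} to $W=A_{j}-A_{j+1}=B_{j+1}-B_{j}$ to obtain $\sqrt{q(W)}\leq6(e_{j}+e_{j+1})$. For $j=l$ and $W=A_{l}$, it gives $\sqrt{q(A_{l})}\leq2e_{l}$. Also $\sqrt{q(B_{1})}\leq e_{1}$. Since $\sqrt{q}$ is a seminorm and $\rho=B_{1}+\sum_{j<l}(A_{j}-A_{j+1})+A_{l}$, we conclude that
\begin{equation}
q(\rho)\leq\Big(12\sum_{j}e_{j}\Big)^{2}\leq144\,l\sum_{j}e_{j}^{2}.
\label{eq:q-e}
\end{equation}

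For any density operator $\tau$, the operator $\rho-\tau$ is Hermitian and traceless, so
\[
\Vert\rho-\tau\Vert_{\sigma}^{2}\leq\frac{\Vert\rho-\tau\Vert_{2}^{2}}{\lambda}\leq\frac{\Vert\rho-\tau\Vert_{1}^{2}}{2\lambda}\leq\frac{2}{\lambda}\big(1-F(\rho,\tau)\big)\leq-\frac{2}{\lambda}\log F(\rho,\tau).
\]
Hence $\avg\Vert\rho-\cT_{t}^{n}(\rho)\Vert_{\sigma}^{2}\leq2n\Gamma/\lambda$ for every $n\geq0$. The weights in \eqref{eq:geometric} form a probability distribution with mean $1/\mu_{j}$ that does not depend on $t$. By convexity, $\avg e_{j}^{2}\leq2\Gamma/\lambda$. Integrating \eqref{eq:q-e} against $\beta$ over $[-t_{0},t_{0}]$ now gives $q(\rho)/2\leq288\,l^{2}\,\Gamma/\lambda$.
\end{proof}

The remaining comparison is proved in Appendix~\ref{app:comparison}.

\begin{proposition}
\label{prop:Delta-q}
Under the assumptions of Definition~\ref{def:faithful}, $\;\Delta\leq6\pi\,d^{2}\lambda^{-9/2}\,q(\rho)$.
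\end{proposition}

\begin{proof}[Proof of \eqref{eq:main-upper}]
The two propositions give $\Delta\leq3456\pi\,\lambda^{1/2}(d/\lambda)^{6}\,\Gamma$, and $3456\pi\,\lambda^{1/2}<10^{4}$ because $\lambda\leq1/2$.
\end{proof}

\begin{remark}
By \eqref{eq:main-F}, for each $n$ there is a $t$ such that
\[
F\big(\rho,\cT_{t}^{n}(\rho)\big)\geq e^{-n\Delta},\qquad\cT_{t}^{n}(\sigma)=\sigma .
\]
For $n=1$ this is \eqref{eq:wilde}. Likewise, the cases $n=1$ of \eqref{eq:main-F}, \eqref{eq:main-K}, and \eqref{eq:main-M} give the lower bounds of \cite{JRSWW18}, \cite{RAW26}, and \cite{SBT17}, respectively, in finite dimensions.
\end{remark}

\begin{remark}
If $\cT_{t}$ does not depend on $t$, then the last part of Lemma~\ref{lem:readout} gives $D(\rho\Vert\cT_{0}^{n}(\rho))\leq n\Delta$. For a unital channel and $\sigma=I$, this is the iterated inequality of \cite{GJLL22}.
\end{remark}

\begin{remark}
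The upper bound in \cite[Theorem~4]{W15} is a max-relative entropy. It is proved for positive definite operators and for channels consisting of a unitary followed by a partial trace, and it was sharpened for conditional mutual information in \cite{RAW26}. Those bounds have no prefactor, and \eqref{eq:main-upper} does not imply them. On the other hand, \eqref{eq:main-upper} holds for every channel and involves the same quantity as the lower bound.
\end{remark}

\section{Optimality}
\label{sec:optimal}

\subsection{Comparison with one cycle}
\label{sec:gap}

Fix positive definite density operators $\rho\neq\sigma$, and for $0<p<1$ let
\begin{equation}
\cN_{p}(X)\equiv(1-p)X+p\Tr\{X\}\,\sigma .
\label{eq:depolarizing}
\end{equation}
Convexity of the relative entropy gives $\Delta\geq pD(\rho\Vert\sigma)$. A direct calculation shows that $\cR^{t}=\cN_{p}$ for all $t$, so
\[
\cT_{t}^{n}(\rho)=\sigma+(1-p)^{2n}(\rho-\sigma).
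\]
For $n=1$, the left sides of \eqref{eq:main-F}--\eqref{eq:main-M} are at most $D(\rho\Vert\cT_{0}(\rho))$. This is a smooth function of $p$ near $p=0$, where it vanishes together with its derivative, and so it is $O(p^{2})$. In contrast, the choice $n=\lceil1/p\rceil$ gives
\begin{equation}
\liminf_{p\searrow0}\frac{\Gamma}{p}\geq-\log F\big(\rho,\sigma+e^{-2}(\rho-\sigma)\big)>0 .
\end{equation}
Thus $\Gamma$ exceeds all three one-cycle remainder terms by a factor of order at least $1/p$. It follows that, for any such pair of states, none of those terms can replace $\Gamma$ in \eqref{eq:main-upper}, whatever channel-independent constant is used.

\subsection{The factor $n$}

Fix $c>0$ and $n\geq1$. For small $\varepsilon>0$, take $\rho=|0\rangle\langle0|$ and $\sigma=\varepsilon|0\rangle\langle0|+(1-\varepsilon)|1\rangle\langle1|$. Let $\cN$ be the classical channel that leaves $0$ unchanged and turns $1$ into $0$ with probability $\varepsilon(e^{c}-1)/(1-\varepsilon)$. Then $\hat\rho=\rho$ and $\langle0|\hat\sigma|0\rangle=\varepsilon e^{c}$, so $\Delta=c$. For every $t$, one cycle takes $0$ to $0$ with probability $e^{-c}$, and takes $1$ to $0$ with probability $O(\varepsilon)$. Hence $F(\rho,\cT_{t}^{n}(\rho))\to e^{-nc}$ as $\varepsilon\searrow0$. The right sides of \eqref{eq:main-F}--\eqref{eq:main-M} therefore cannot be replaced by any smaller function of $n$ and $\Delta$.

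\subsection{Positive definiteness in the upper bound}

Take $\rho=|0\rangle\langle0|$ and $\sigma=I/2$ in \eqref{eq:depolarizing}. Then $\Delta$ is the binary entropy of $p/2$, while
\[
F\big(\rho,\cT_{t}^{n}(\rho)\big)=\tfrac12\big[1+(1-p)^{2n}\big]\geq(1-p)^{n}.
\]
So $\Gamma\leq-\log(1-p)$, and $\Delta/\Gamma\to\infty$ as $p\searrow0$. A channel-independent converse can thus fail when $\rho$ is singular.

\section{Applications of Theorem~\ref{thm:main}}
\label{sec:apps}

For brevity, we state the applications in terms of the fidelity.

\subsection{Strong subadditivity}

For $\sigma=\rho_{AC}\otimes I_{B}$ and $\cN=\Tr_{A}$, the difference $\Delta(\rho_{ABC},\sigma,\cN)$ is the conditional mutual information $I(A;B|C)_{\rho}$. The rotated Petz map acts on $C$ alone:
\[
\cR_{C\to AC}^{t}(Y)=\rho_{AC}^{\frac12+it}\big(I_{A}\otimes\rho_{C}^{-\frac12-it}\,Y\rho_{C}^{-\frac12+it}\big)\rho_{AC}^{\frac12-it}.
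\]
Theorem~\ref{thm:main} then bounds the damage done by repeatedly discarding $A$ and rebuilding it from $C$.

\begin{corollary}
For every density operator $\rho_{ABC}$ and every $n\geq1$,
\begin{equation}
-\frac{1}{n}\avg\log F\big(\rho_{ABC},(\cR_{C\to AC}^{t}\circ\Tr_{A})^{n}(\rho_{ABC})\big)\leq I(A;B|C)_{\rho}.
\end{equation}
\end{corollary}

The gain over one cycle is unbounded here as well. Let $\rho_{0}\neq\rho_{1}$ be positive definite density operators, and use their average as the state $\sigma$ in \eqref{eq:depolarizing}. Let $U$ be an isometric extension of $\cN_{p}$ with output $C$ and environment $A$, and put $\rho_{ABC}=\frac12\sum_{x}|x\rangle\langle x|_{B}\otimes U\rho_{x}U^{\dag}$. The effect of $n$ cycles is to replace each $\rho_{x}$ by $\cN_{p}^{2n}(\rho_{x})$. As in Section~\ref{sec:gap}, all three one-cycle terms are $O(p^{2})$, whereas $n=\lceil1/p\rceil$ gives a lower bound of order $p$.

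\subsection{Entropy production}

Let $\cL$ generate a semigroup of channels, and let $\rho$ and $\sigma$ be positive definite density operators with $\cL(\sigma)=0$. Spohn's inequality \cite{S78} says that the entropy production rate
\[
\operatorname{EP}(\rho)\equiv-\Tr\{\cL(\rho)(\log\rho-\log\sigma)\}
\]
is non-negative. The one-cycle remainder terms for $e^{h\cL}$ are $O(h^{2})$ and so add nothing to this statement; see \cite{AW17} for the case of Davies maps. Repeated recovery does give a remainder term. Define
\[
\cL_{t}(Y)\equiv\sigma^{\frac12+it}\,\cL^{\dag}\big(\sigma^{-\frac12-it}\,Y\sigma^{-\frac12+it}\big)\,\sigma^{\frac12-it}.
\]

\begin{corollary}
For $\cL$, $\rho$, and $\sigma$ as above and every $s>0$,
\begin{equation}
-\frac{1}{s}\avg\log F\big(\rho,e^{s(\cL+\cL_{t})}(\rho)\big)\leq\operatorname{EP}(\rho).
\end{equation}
If $\operatorname{EP}(\rho)>0$, then the left side is positive for some $s$.
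\end{corollary}

\begin{proof}
The rotated Petz map of $e^{h\cL}$ is $e^{h\cL_{t}}$. Apply \eqref{eq:main-F} with $h=s/n$ and let $n\to\infty$. Then $n\Delta\to s\operatorname{EP}(\rho)$, and $\cT_{t}^{n}\to e^{s(\cL+\cL_{t})}$ by the Lie product formula. Fatou's lemma gives the inequality.

If the left side vanishes for all $s$, then continuity in $t$ implies that $(\cL+\cL_{0})(\rho)=0$. For the channel $e^{h\cL}$ we then have $q(\rho)=\langle\rho,\rho-e^{h\cL_{0}}e^{h\cL}(\rho)\rangle_{\sigma}=O(h^{2})$. Proposition~\ref{prop:Delta-q} gives $\Delta=O(h^{2})$, and hence $\operatorname{EP}(\rho)=0$.
\end{proof}

\subsection{Repeated error correction}

Suppose that a state is stored in a memory that suffers the noise $\cN$ in each time step. The decoder draws $t$ from $\beta$ once, without knowing $\rho$, and applies $\cR^{t}$ after every step. The stored state is then accurate at all intermediate times simultaneously.

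\begin{corollary}
For $\rho$, $\sigma$, and $\cN$ as in Definition~\ref{def:general} and every $n\geq1$,
\begin{equation}
\avg\max_{1\leq k\leq n}\big[1-F\big(\rho,\cT_{t}^{k}(\rho)\big)\big]\leq5n\Delta .
\end{equation}
\end{corollary}

\begin{proof}
The function $\sqrt{1-F}$ is a metric on density operators that does not increase under channels \cite{GLN05}. The numbers $\delta_{k}\equiv[1-F(\rho,\cT_{t}^{k}(\rho))]^{1/2}$ therefore satisfy $\delta_{k}\leq\delta_{j+k}+\delta_{j}$. Squaring and averaging over $j=0,\ldots,n-1$ gives
\[
\max_{1\leq k\leq n}\delta_{k}^{2}\leq\frac{2}{n}\Big(\sum_{j=1}^{2n-1}\delta_{j}^{2}+\sum_{j=1}^{n-1}\delta_{j}^{2}\Big).
\]
By \eqref{eq:main-F}, $\avg\delta_{j}^{2}\leq j\Delta$, so the right side has average at most $(5n-3)\Delta$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The results of \cite{W15,JRSWW18,SBT17,RAW26} present the relative entropy difference as a bound on the error of a single recovery. Theorem~\ref{thm:main} shows that it also bounds the rate at which errors accumulate, with the same constant. For fixed positive definite states, this rate and the relative entropy difference are comparable uniformly over all channels.

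Several questions remain. Our proof needs the same rotation parameter in every cycle, and we do not prove \eqref{eq:main-M} for powers of the averaged cycle $\avg\cT_{t}$. Is there a single recovery channel, depending only on $\sigma$ and $\cN$, whose infidelity after $n$ cycles is at most a universal constant times $n\Delta$? We have not optimized the factor in \eqref{eq:main-upper}, and we do not know its true dependence on $d$ and $\lambda$. Finally, Lemma~\ref{lem:steps} relies only on the Schwarz inequality and positivity of $2\times2$ block operators, which suggests an extension to the von Neumann algebraic setting of \cite{FH22}.

\appendix

\section{Proof of Proposition~\ref{prop:Delta-q}}
\label{app:comparison}

We keep the conventions of Section~\ref{sec:upper}.

\medskip\noindent\emph{Step 1: replacing the channel by commutators.}
Let $\cE(X)$ denote the right side of \eqref{eq:variational} for $a=b=I$. If $\alpha I\leq a,b\leq\gamma I$ and $Z=\cJ_{a,b}(X)$, then \eqref{eq:variational} shows that
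\begin{equation}
\alpha\,\cE(X)\leq\langle Z,\cD_{a,b}(Z)\rangle\leq\gamma\,\cE(X).
\label{eq:compare}
\end{equation}
With $\nu\equiv\cN(I)$, the same identity gives
\[
\cE(X)=2\langle X,X-\mathcal{B}(X)\rangle,\qquad\mathcal{B}\equiv2\,\cN^{\dag}\circ\cJ_{\nu,\nu}^{-1}\circ\cN .
\]
The map $\mathcal{B}$ is unital and self-adjoint. It is completely positive because $\cJ_{\nu,\nu}^{-1}(Y)=\int_{0}^{\infty}dx\,e^{-x\nu}Ye^{-x\nu}$. Writing $\mathcal{B}=\frac12(\mathcal{B}+\mathcal{B}^{\dag})$ and splitting its Kraus operators into real and imaginary parts, we obtain Hermitian operators $L_{j}$ with $\mathcal{B}(X)=\sum_{j}L_{j}XL_{j}$ and $\sum_{j}L_{j}^{2}=I$. Therefore
\begin{equation}
\cE(X)=\sum_{j}\Vert[L_{j},X]\Vert_{2}^{2}.
\label{eq:commutators}
\end{equation}

Expanding in the eigenbases of $\rho$ and $\sigma$ gives the familiar formula
\[
D(\rho\Vert\sigma)=\int_{0}^{\infty}ds\Big[\langle\rho,\cJ_{\sigma,s\rho}^{-1}(\rho)\rangle-\frac{1}{1+s}\Big],
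\]
so that $\Delta=\int_{0}^{\infty}ds\,\langle\rho,\cD_{\sigma,s\rho}(\rho)\rangle$. Put
\[
Z_{s}\equiv\cJ_{\sigma,s\rho}^{-1}(\rho),\qquad X_{s}\equiv\cJ_{\sigma,s\sigma}^{-1}(\rho),\qquad w(s)\equiv\min\{s^{1/2},s^{-1/2}\}.
\]
From \eqref{eq:compare} and \eqref{eq:q-integral} we get
\begin{equation}
\Delta\leq\int_{0}^{\infty}ds\,(1+s)\,\cE(Z_{s}),\qquad
\int_{0}^{\infty}ds\,w(s)\,\cE(X_{s})\leq\frac{\pi}{\lambda}\,q(\rho).
\label{eq:step1}
\end{equation}

\medskip\noindent\emph{Step 2: passing from $Z_{s}$ to $X_{s}$.}
We claim that
\begin{equation}
\int_{0}^{\infty}ds\,(1+s)\,\cE(Z_{s})\leq\frac{1}{2\lambda^{3}}\int_{0}^{\infty}ds\,\cE(X_{s}).
\label{eq:step2}
\end{equation}
The argument is an operator version of the classical contour proof of the $L^{2}$ bound for conjugate functions. By \eqref{eq:commutators}, it suffices to treat one term $\Vert\partial X\Vert_{2}^{2}$, where $\partial X\equiv i[L,X]$ and $L$ is Hermitian. The map $\partial$ obeys the product rule, commutes with the adjoint, and annihilates $I$.

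Let $v_{z}\equiv\sigma^{-z}\rho^{z}$. Since $Z_{s}=s^{-1}I+O(s^{-2})$ as $s\to\infty$, we have $\partial Z_{s}=O(s^{-2})$. Thus \eqref{eq:mellin} and analytic continuation give
\[
\int_{0}^{\infty}ds\,s^{-z}\,\partial Z_{s}=\frac{\pi}{\sin\pi z}\,\partial v_{z},\qquad-1<\re z<1 .
\]
On the line $\re z=\frac12$ we have $v_{z}v_{z}^{\dag}=\sigma^{-z}\rho\sigma^{z-1}$, so the corresponding transform of $\partial X_{s}$ there is $\pi\,\partial(v_{z}v_{z}^{\dag})/\sin\pi z$. Plancherel's theorem in the variable $\log s$, applied on the lines $\re z=0$ and $\re z=\frac12$, yields
\begin{align}
\int_{0}^{\infty}ds\,(1+s)\Vert\partial Z_{s}\Vert_{2}^{2}&=\frac{\pi}{2}\int_{\mathbb{R}}dt\left[\frac{\Vert\partial v_{it}\Vert_{2}^{2}}{\sinh^{2}\pi t}+\frac{\Vert\partial v_{1/2+it}\Vert_{2}^{2}}{\cosh^{2}\pi t}\right],\label{eq:plancherel-Z}\\
\int_{0}^{\infty}ds\,\Vert\partial X_{s}\Vert_{2}^{2}&=\frac{\pi}{2}\int_{\mathbb{R}}dt\,\frac{\Vert\partial(v_{1/2+it}v_{1/2+it}^{\dag})\Vert_{2}^{2}}{\cosh^{2}\pi t}.\label{eq:plancherel-X}
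\end{align}

The function $\phi_{z}\equiv v_{z}^{-1}\partial v_{z}$ is entire, is bounded on $\mathbb{S}$, and vanishes at $z=0$. It satisfies
\begin{equation}
\phi_{z}+\phi_{z}^{\dag}=v_{z}^{-1}\,\partial(v_{z}v_{z}^{\dag})\,(v_{z}^{-1})^{\dag}.
\label{eq:real-part}
\end{equation}
In particular $\phi_{it}$ is anti-Hermitian, because $v_{it}$ is unitary. The function $\Tr\{\phi_{z}^{2}\}/\sin^{2}\pi z$ is holomorphic near $\mathbb{S}$ and decays exponentially along it, so its integrals over the two boundary lines agree. Taking real parts and using $\re\Tr\{\phi^{2}\}=\frac12\Vert\phi+\phi^{\dag}\Vert_{2}^{2}-\Vert\phi\Vert_{2}^{2}$, we obtain
\begin{equation}
\int_{\mathbb{R}}dt\left[\frac{\Vert\phi_{it}\Vert_{2}^{2}}{\sinh^{2}\pi t}+\frac{\Vert\phi_{1/2+it}\Vert_{2}^{2}}{\cosh^{2}\pi t}\right]=\frac12\int_{\mathbb{R}}dt\,\frac{\Vert\phi_{1/2+it}+\phi_{1/2+it}^{\dag}\Vert_{2}^{2}}{\cosh^{2}\pi t}.
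\label{eq:contour}
\end{equation}
On $\mathbb{S}$, both $\Vert v_{z}\Vert_{\infty}$ and $\Vert v_{z}^{-1}\Vert_{\infty}$ are at most $\lambda^{-1/2}$. Hence $\Vert\partial v_{z}\Vert_{2}^{2}\leq\lambda^{-1}\Vert\phi_{z}\Vert_{2}^{2}$, and \eqref{eq:real-part} gives $\Vert\phi_{z}+\phi_{z}^{\dag}\Vert_{2}^{2}\leq\lambda^{-2}\Vert\partial(v_{z}v_{z}^{\dag})\Vert_{2}^{2}$. Combining these two bounds with \eqref{eq:plancherel-Z}, \eqref{eq:contour}, and \eqref{eq:plancherel-X} proves \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: inserting the weight.}
In an eigenbasis of $\sigma$, with eigenvalues $\sigma_{i}$, the entries of $X_{s}$ are $\rho_{ik}/(\sigma_{i}+s\sigma_{k})$. So each entry of $[L_{j},X_{s}]$ is a linear combination of the functions $1/(a+s)$ with $a=\sigma_{i}/\sigma_{k}\in[\lambda,1/\lambda]$. There are at most $d^{2}-d+1\leq d^{2}-1$ such values of $a$. Applying Lemma~\ref{lem:rational} below to each entry and summing gives
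\begin{equation}
\int_{0}^{\infty}ds\,\cE(X_{s})\leq12\,d^{2}\lambda^{-1/2}\int_{0}^{\infty}ds\,w(s)\,\cE(X_{s}).
\label{eq:step3}
\end{equation}
The proposition follows from \eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:step3}.

\section{An inequality for rational functions}

\begin{lemma}
\label{lem:rational}
Let $0<\lambda\leq1$, and let $g(s)=\sum_{k=1}^{m}c_{k}/(a_{k}+s)$ with $c_{k}\in\mathbb{C}$ and distinct $a_{k}\in[\lambda,1/\lambda]$. With $w(s)=\min\{s^{1/2},s^{-1/2}\}$,
\begin{equation}
\int_{0}^{\infty}ds\,|g(s)|^{2}\leq12(m+1)\lambda^{-1/2}\int_{0}^{\infty}ds\,w(s)|g(s)|^{2}.
\end{equation}
\end{lemma}

\begin{proof}
At first we use only that $a_{k}\geq\lambda$. On the span of the functions $e^{-\sqrt{a_{k}}\,x}$ in $L^{2}(0,\infty)$, consider the operator $(Vf)(x)\equiv\int_{x}^{\infty}f$. Its eigenvalues are $a_{k}^{-1/2}$. Its Hermitian part $H$ is positive semi-definite, because $2\re\langle f,Vf\rangle=|(Vf)(0)|^{2}$. Consequently
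\[
\Vert V\Vert_{\infty}^{2}\leq\Vert V\Vert_{2}^{2}=2\Vert H\Vert_{2}^{2}-\Tr\{V^{2}\}\leq2(\Tr\{H\})^{2}\leq2m^{2}/\lambda .
\]
Take $f(x)=\sum_{k}c_{k}e^{-\sqrt{a_{k}}\,x}$. The integrals
\[
\int_{0}^{\infty}\frac{s^{1/2}\,ds}{(a+s)(b+s)}=\frac{\pi}{\sqrt{a}+\sqrt{b}},\qquad
\int_{0}^{\infty}\frac{s^{-1/2}\,ds}{(a+s)(b+s)}=\frac{\pi}{\sqrt{ab}\,(\sqrt{a}+\sqrt{b})}
\]
show that $\int ds\,s^{1/2}|g|^{2}=\pi\Vert f\Vert^{2}$ and $\int ds\,s^{-1/2}|g|^{2}=\pi\Vert Vf\Vert^{2}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\int_{0}^{\infty}ds\,|g|^{2}\leq\sqrt{2}\,m\lambda^{-1/2}\int_{0}^{\infty}ds\,s^{1/2}|g|^{2}.
\label{eq:rational-1}
\end{equation}

Now apply \eqref{eq:rational-1} to $g(s)/(1+s)$, which has the same form with $m+1$ terms. (If some $a_{k}$ equals one, increase it slightly and pass to the limit by dominated convergence.) Since $(1+s)^{2}\leq4$ on $[0,1]$ and $s^{1/2}(1+s)^{-2}\leq w(s)$, we get
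\[
\int_{0}^{1}ds\,|g|^{2}\leq4\sqrt{2}\,(m+1)\lambda^{-1/2}\int_{0}^{\infty}ds\,w\,|g|^{2}.
\]
The function $s^{-1}g(1/s)$ has the same form as $g$, with $1/a_{k}\geq\lambda$ in place of $a_{k}$. As $w(1/s)=w(s)$, applying the last inequality to it gives the same bound for $\int_{1}^{\infty}ds\,|g|^{2}$. Adding the two bounds and using $8\sqrt{2}<12$ completes the proof.
\end{proof}

\begin{thebibliography}{JRSWW18}

\bibitem[AW17]{AW17} \'A.~M. Alhambra and M.~P. Woods. Dynamical maps, quantum detailed balance, and the Petz recovery map. \emph{Phys. Rev. A} 96, 022118 (2017).

\bibitem[BFT17]{BFT17} M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.} 107, 2239 (2017).

\bibitem[BHOS15]{BHOS15} F.~G.~S.~L. Brand\~ao, A.~W. Harrow, J.~Oppenheim, and S.~Strelchuk. Quantum conditional mutual information, reconstructed states, and state redistribution. \emph{Phys. Rev. Lett.} 115, 050501 (2015).

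\bibitem[CS22]{CS22} S.~Cree and J.~Sorce. Approximate Petz recovery from the geometry of density operators. \emph{Commun. Math. Phys.} 392, 907 (2022).

\bibitem[CV20]{CV20} E.~A. Carlen and A.~Vershynina. Recovery map stability for the data processing inequality. \emph{J. Phys. A} 53, 035204 (2020).

\bibitem[FF18]{FF18} H.~Fawzi and O.~Fawzi. Efficient optimization of the quantum relative entropy. \emph{J. Phys. A} 51, 154003 (2018).

\bibitem[FH22]{FH22} T.~Faulkner and S.~Hollands. Approximate recoverability and relative entropy II: 2-positive channels of general von Neumann algebras. \emph{Lett. Math. Phys.} 112, 26 (2022).

\bibitem[FHSW22]{FHSW22} T.~Faulkner, S.~Hollands, B.~Swingle, and Y.~Wang. Approximate recovery and relative entropy I: General von Neumann subalgebras. \emph{Commun. Math. Phys.} 389, 349 (2022).

\bibitem[FR15]{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340, 575 (2015).

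\bibitem[GJLL22]{GJLL22} L.~Gao, M.~Junge, N.~LaRacuente, and H.~Li. Complete order and relative entropy decay rates. arXiv:2209.11684 (2022).

\bibitem[GLN05]{GLN05} A.~Gilchrist, N.~K. Langford, and M.~A. Nielsen. Distance measures to compare real and ideal quantum processes. \emph{Phys. Rev. A} 71, 062310 (2005).

\bibitem[Hir52]{H52} I.~I. Hirschman. A convexity theorem for certain groups of transformations. \emph{J. Analyse Math.} 2, 209 (1952).

\bibitem[JRSWW18]{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e} 19, 2955 (2018).

\bibitem[Key06]{K06} M.~Keyl. Quantum state estimation and large deviations. \emph{Rev. Math. Phys.} 18, 19 (2006).

\bibitem[Lin75]{L75} G.~Lindblad. Completely positive maps and entropy inequalities. \emph{Commun. Math. Phys.} 40, 147 (1975).

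\bibitem[LR99]{LR99} A.~Lesniewski and M.~B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.} 40, 5702 (1999).

\bibitem[Pet86]{P86} D.~Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun. Math. Phys.} 105, 123 (1986).

\bibitem[Pet88]{P88} D.~Petz. Sufficiency of channels over von Neumann algebras. \emph{Quart. J. Math.} 39, 97 (1988).

\bibitem[RAW26]{RAW26} R.~Rubboli, A.~Arqand, and M.~M. Wilde. Log-Euclidean R\'enyi conditional mutual information. arXiv:2609.34699 (2026).

\bibitem[SBT17]{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352, 37 (2017).

\bibitem[Spo78]{S78} H.~Spohn. Entropy production for quantum dynamical semigroups. \emph{J. Math. Phys.} 19, 1227 (1978).

\bibitem[STH16]{STH16} D.~Sutter, M.~Tomamichel, and A.~W. Harrow. Strengthened monotonicity of relative entropy via pinched Petz recovery map. \emph{IEEE Trans. Inf. Theory} 62, 2907 (2016).

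\bibitem[Uhl77]{U77} A.~Uhlmann. Relative entropy and the Wigner--Yanase--Dyson--Lieb concavity in an interpolation theory. \emph{Commun. Math. Phys.} 54, 21 (1977).

\bibitem[Wil15]{W15} M.~M. Wilde. Recoverability in quantum information theory. \emph{Proc. R. Soc. A} 471, 20150338 (2015). arXiv:1505.04661.

\bibitem[Yan26]{Y26} T.-H. Yang. Quantum data processing equality. arXiv:2609.33815 (2026).

\end{thebibliography}

\end{document}
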